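# Decay thresholds for non-negativity constraints in one-dimensional phase retrieval

Claude

*Autonomous unpublished manuscript*

**Abstract.** A one-dimensional signal is usually not determined by its Fourier intensity, and it is known that the assumption of non-negativity removes the ambiguities for some signals but not for others. We ask whether the decay of the signal decides between these cases. For this purpose, we consider the signals of length $N$ with $0\le x[n]\le\exp(-\lambda n^\alpha)$ and study the proportion that is determined, up to shift and reflection, among all non-negative signals. As $N\to\infty$, this proportion tends to one for $0<\alpha\le1$, stays away from zero and one for $1<\alpha<2$, and tends to zero for $\alpha\ge2$. In particular, after any fixed exponential damping, however weak, non-negativity alone determines all but a vanishing fraction of long signals.

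## 1 Introduction

Many instruments in crystallography, astronomy, and laser optics record the modulus of a Fourier transform and lose its phase. For a one-dimensional signal with finite support, the resulting ambiguities are well understood. They arise by reflecting zeros of the associated polynomial at the unit circle [BS79, BP15], and their number is generically exponential in the signal length.

Several kinds of additional information restore uniqueness; see the survey [BBE17]. One can use reference signals [BP15] or data in the time domain [BP16], or one can restrict the solutions to minimum phase signals [HES16] or sparse signals [JOH12, RCLV13]. Recent work treats unions of intervals [XX26] and the stability of sparse periodic signals [ZZ26]. The corresponding problem for probability measures is studied in [CF95].

If the signal represents an intensity, non-negativity is available without any further measurement. Its effect was investigated by Beinert [Bei17], whose paper is the starting point of ours. He showed that, for every length $N>3$, both the uniquely recoverable and the ambiguous positive signals contain an open cone. Accordingly, non-negativity is regarded as an insufficient constraint [BBE17, Section 3.2]. The two cones are built around specially chosen zero sets, and they do not indicate which visible feature of a signal favours uniqueness.

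In this paper, we show that the decay of the signal is such a feature. We choose a signal uniformly below the envelope $\exp(-\lambda n^\alpha)$ and admit all non-negative signals as competitors. There are two thresholds, and neither depends on $\lambda$. Up to and including exponential decay, the solution is unique with probability tending to one. Strictly between exponential and Gaussian decay, the number of solutions is bounded in probability, and both uniqueness and ambiguity keep a positive probability. From Gaussian decay on, the number of solutions tends to infinity. To our knowledge, this is the first result in which non-negativity alone determines most members of a natural class of long signals with full support.

Our main tool describes the factorizations of a random sequence into non-negative convolution factors. It is a weighted relative of Wirsing's theorem that almost no set of natural numbers is a non-trivial sumset [Wir53]; see also [BDF+21]. Since our factors have real entries, we combine counting with Maurey's sampling argument [Pis81]. Factorizations of polynomials with positive coefficients are considered in [Bri85], and the exponential weights used below are standard in the decomposition theory of probability laws [LO77].

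Section 2 introduces the problem and the random model, and Section 3 contains the factorization result. In Section 4, we construct ambiguities for fast decay. Section 5 proves uniqueness for at most exponential decay. In Section 6, we treat the intermediate range and collect our findings in the main result, Theorem 6.3.

## 2 The phase retrieval problem under an envelope

For a real signal $x=(x[n])_{n\in\mathbb Z}$, we write $\tilde x[n]:=x[-n]$ and $X(z):=\sum_n x[n]z^n$. The unit impulse at zero is denoted by $\delta$. The Fourier intensity $|X(\mathrm e^{-\mathrm i\omega})|$ carries the same information as the *autocorrelation* $a:=x*\tilde x$.

Put $d:=N-1$, and let $x$ be positive on $\{0,\dots,d\}$ and zero elsewhere. A *solution* for $x$ is a non-negative summable signal $y$ with $y*\tilde y=a$. We denote the number of solutions up to shifts and reflection by $\nu(x)$. Every solution satisfies
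$$
\|y\|_1=\|x\|_1,\qquad \|y\|_2=\|x\|_2,\qquad \|y\|_\infty\ge\frac{\|x\|_2^2}{\|x\|_1},\qquad y[m]\,y[n]\le a[n-m]. \tag{2.1}
$$
In particular, its support is finite. The smallest interval containing the support has the form $[-k,d-k]$, and
$$
y[-k]\,y[d-k]=a[d]=x[0]\,x[d]. \tag{2.2}
$$
We use the following case of [BP15, Theorem 2.4].

**Theorem 2.1.** *If a solution $y$ is supported in $[0,d]$, then the zeros of $Y$, counted with multiplicity, arise from those of $X$ by replacing some zeros $\beta$ by $1/\overline\beta$. Together with $Y(1)=X(1)$, these zeros determine $y$.*

Fix $\lambda>0$ and $\alpha>0$, and define the *envelope* $f$ by
$$
f[n]:=\exp(-\varphi(n))\quad(n\ge0),\qquad \varphi(t):=\lambda t^\alpha .
$$
Let $\mu_N$ be the relative volume of the semialgebraic set $\{\nu=1\}$ in the box $B_N:=\prod_{n=0}^{d}[0,f[n]]$. Equivalently, $\mu_N=\mathbb P(\nu(x)=1)$ for
$$
x[n]=\xi[n]\,f[n]\qquad(0\le n\le d), \tag{2.3}
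$$
where $\xi$ is a *uniform sequence*, that is, a sequence of independent random variables uniformly distributed on $[0,1]$. The solutions $y$ need not lie below the envelope.

For $r>0$, we set $(T_ry)[n]:=r^ny[n]$. This map preserves convolutions and non-negativity. Every solution thus yields a family of non-negative factorizations
$$
T_rx*T_r\tilde x=T_ry*T_r\tilde y\qquad(r>0). \tag{2.4}
$$
Reflecting $y$ exchanges the two factors on the right.

## 3 Non-negative factors of random sequences

A *window* is a log-concave sequence $W\colon\mathbb Z\to[0,1]$ whose support is a finite interval and which satisfies $W[m]=1$ at some *centre* $m$. Its *width* is $\sigma:=\|W\|_1$. The set $H:=\{W\ge1/2\}$ is an interval containing $m$, and log-concavity gives $W[m+t]\le2^{-\lfloor |t|/|H|\rfloor}$. Hence
$$
\sigma/4\le|H|\le2\sigma,\qquad W[m+t]\le2^{1-|t|/(2\sigma)}. \tag{3.1}
$$

We first isolate the property of a uniform sequence that we need. For an integer $\ell\ge2$, put $c_\ell:=\ell^{-\ell-3}/2$. Fix $\kappa_\ell\in(0,1)$ so small that $\binom{2M+k}{k}\le\exp(c_\ell M/32)$ for all $M\in\mathbb N$ and $k=\lfloor\kappa_\ell M\rfloor$.

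**Definition 3.1.** Let $\ell$, $m$, and $M$ be given, and let $k=\lfloor\kappa_\ell M\rfloor$. A set of integers is *simple* if it is a subinterval of $[m-M,m+M]$ or has the form
$$
\bigl\{n:\ \#\{(i,j):s_i+t_j=n\}\ge h\bigr\}
$$
with integers $s_1,\dots,s_k\in[m-M,m+M]$, $t_1,\dots,t_k\in[-M,M]$, and $1\le h\le k^2$.

A *pattern* consists of a non-empty set $D\subset[-M,M]$ of at most $\ell$ integers and, for each $i\in D$, an interval $J_i\in\{[0,1/\ell],[1/2,1]\}$. It *occurs* in $\xi\in[0,1]^{\mathbb Z}$ at $n$ if $\xi[n+i]\in J_i$ for all $i\in D$.

We call $\xi$ *$\ell$-typical for $(m,\sigma)$* if, for every integer $M\ge\sigma$, every pattern occurs at no fewer than $c_\ell M$ points of every simple set with at least $M/\ell$ elements.

**Lemma 3.2.** *A uniform sequence fails to be $\ell$-typical for $(m,\sigma)$ with probability at most $C_\ell\exp(-c_\ell\sigma/8)$, where $C_\ell$ depends only on $\ell$.*

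*Proof.* Fix $M$, a pattern, and a set $S$ with $|S|\ge M/\ell$. Since $|D-D|\le\ell^2$, we can select at least $M/\ell^3$ points $n\in S$ for which the sets $n+D$ are disjoint. At these points, the pattern occurs independently, each time with probability at least $\ell^{-\ell}$. By Chernoff's inequality, the probability of fewer than $c_\ell M$ occurrences is at most $\exp(-c_\ell M/4)$.

There are at most $(4M+2)^\ell$ patterns and at most $(2M+1)^2+M^2\exp(c_\ell M/16)$ simple sets. Summing over these and over $M\ge\sigma$ gives the assertion. ∎

The next result says that, in a non-negative factorization of a filtered typical sequence, one factor is asymptotically a factor of the filter.

**Proposition 3.3.** *Let $W_N$ be windows with centres $m_N$ and widths $\sigma_N\to\infty$. For each fixed $\ell$, let $\xi_N\in[0,1]^{\mathbb Z}$ be $\ell$-typical for $(m_N,\sigma_N)$ when $N$ is large. Let $g_N,u_N,v_N$ be non-negative and finitely supported, with*
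$$
(\xi_NW_N)*g_N=u_N*v_N\qquad\text{and}\qquad\|g_N-g\|_1\to0
$$
*for some $g\ne0$. Then the following holds after passing to a subsequence and possibly exchanging $u_N$ and $v_N$. We have $\|u_N\|_\infty/\|u_N\|_1\to0$, suitable shifts of $v_N/\|v_N\|_1$ converge in $\|\cdot\|_1$ to a sequence $v$, and $g=w*v$ for some non-negative $w$.*

*Proof.* All estimates are meant for large $N$, with constants independent of $N$. We omit the index of $\xi,W,m,\sigma$. Put $p:=u_N*v_N$ and $G:=\sup_N\|g_N\|_1$, so that $p\le\xi*g_N\le G$. Further, let $\bar u:=u_N/\|u_N\|_1$ and $\bar v:=v_N/\|v_N\|_1$.

*Step 1: Localization.* For $M=\lceil2\sigma\rceil$, the interval $H$ is simple and has at least $M/12$ elements. Thus $\xi\ge1/2$ at no fewer than $c_{12}M$ of its points, and $\|p\|_1\ge c\sigma$ for some $c>0$.

Together with (3.1), this shows that for every $\varepsilon>0$ there is $R\ge1$ such that $\bar u*\bar v=p/\|p\|_1$ has mass at least $1-\varepsilon$ on $[m-R\sigma,m+R\sigma]$. By averaging, $\bar v$ has mass at least $1-\varepsilon$ on $[j-R\sigma,j+R\sigma]$ for some integer $j$. Then $\bar u$ has mass at least $1-2\varepsilon$ within distance $2R\sigma$ of $m-j$.

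*Step 2: If $0\le u'\le\bar u$ and $0\le v'\le\bar v$ satisfy $\|u'\|_\infty+\|v'\|_\infty\to0$, then $\|u'\|_1\|v'\|_1\to0$.*

Otherwise, both masses are at least $3\varepsilon$ along a subsequence, for some $\varepsilon>0$. Shifting the factors in opposite directions, we may take $j=0$ in Step 1. Let $M:=\lceil2R\sigma\rceil$. Restrict $u'$ to $[m-M,m+M]$ and $v'$ to $[-M,M]$, and normalize the restrictions to probability vectors $u''$ and $v''$. These still tend to zero uniformly.

The probability vector $q:=u''*v''$ is supported on at most $5M$ points. For some constant $C$, it satisfies
$$
Mq\le M\varepsilon^{-2}p/\|p\|_1\le C\,\xi*g_N\le CG .
$$
Consequently, $Mq\ge1/10$ at no fewer than $M/(2CG)$ points. Choose $L$ and then $\ell\ge\max\{2L+1,4CG\}$ such that
$$
C\Bigl(G/\ell+\sup_N\sum_{|i|>L}g_N[i]\Bigr)<\frac1{40}. \tag{3.2}
$$

With $k=\lfloor\kappa_\ell M\rfloor$, draw $s_1,\dots,s_k$ from $u''$ and $t_1,\dots,t_k$ from $v''$, all independently. Put $q'[n]:=k^{-2}\#\{(i,j):s_i+t_j=n\}$, so that $\mathbb Eq'=q$. We expand $\mathbb E\|q'\|_2^2$ over quadruples $(i,j,i',j')$ and distinguish whether $i=i'$ and whether $j=j'$. This gives
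$$
\mathbb E\|q'-q\|_2^2\le\frac{\|u''\|_2^2+\|v''\|_2^2}{k}+\frac1{k^2}=o(1/M).
$$
For some outcome, we therefore have $|Mq'-Mq|\le1/40$ outside a set of $o(M)$ points. The simple set $S:=\{Mq'\ge1/20\}$ then has at least $M/\ell$ elements, and $Mq\ge1/40$ at all but $o(M)$ of them.

On the other hand, typicality provides at least $c_\ell M$ points $n\in S$ with $\xi[n+i]\le1/\ell$ for all $|i|\le L$. At these points, (3.2) gives $Mq[n]<1/40$, a contradiction.

*Step 3: One factor is concentrated on few points.* By Step 2, $\bar u$ and $\bar v$ cannot both tend to zero uniformly. After passing to a subsequence and exchanging, shifting, and rescaling the factors, we have $\|v_N\|_1=1$ and $v_N[0]\ge\eta>0$. Hence
$$
u_N\le p/\eta\le G/\eta. \tag{3.3}
$$
Since $\|u_N\|_1\ge c\sigma$, it follows that $\|\bar u\|_\infty\to0$.

For every $\varepsilon>0$, there is now $\tau\in(0,\eta]$ such that, for large $N$,
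$$
\sum_{j\notin K}v_N[j]\le\varepsilon,\qquad\text{where } K:=\{j:v_N[j]\ge\tau\}. \tag{3.4}
$$
Otherwise, Step 2 would fail along a subsequence for $u'=\bar u$ and $v'=v_N1_{\{v_N<\tau_N\}}$ with suitable $\tau_N\to0$. The set $K$ contains $0$ and has at most $1/\tau$ elements. By Step 1 with $\tau/2$ in place of $\varepsilon$, its diameter is at most a constant multiple of $\sigma$.

*Step 4: Evaluation at an isolated peak.* Fix $\varepsilon>0$ and the corresponding sets $K$. In this step, the constants in $O(\varepsilon)$ depend only on $G$ and $\eta$. Choose $\Lambda:=\{-L,\dots,L\}$ such that every $g_N$ has mass at most $\varepsilon$ outside $\Lambda$, and put $D:=K-K+\Lambda+\Lambda$.

The size of $D$ is bounded in $N$. We can thus apply typicality to the interval $H$, taking for $M$ a large fixed multiple of $\lceil\sigma\rceil$ and then a large fixed $\ell$. We obtain $n\in H$ with $\xi[n]\ge1/2$ and $\xi[n+i]\le\varepsilon$ for $i\in D\setminus\{0\}$. With $\theta:=\xi[n]W[n]\in[1/4,1]$, the identity $p=(\xi W)*g_N$ yields
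$$
p[n+i]=\theta g_N[i]+O(\varepsilon)\qquad(i\in K-K+\Lambda). \tag{3.5}
$$

Let $w_N[i]:=u_N[n+i]/\theta$ for $i\in\Lambda$, and $w_N[i]:=0$ otherwise. For $i\in K+\Lambda$, consider
$$
p[n+i]=\sum_jv_N[j]\,u_N[n+i-j].
$$
The terms with $i-j\in\Lambda$ add up to $\theta(w_N*v_N)[i]$. Among the other terms, those with $j\notin K$ contribute $O(\varepsilon)$ by (3.3) and (3.4). Those with $j\in K$ contribute $O(\varepsilon)$ by (3.3) and (3.5), because $g_N[i-j]\le\varepsilon$. Hence
$$
g_N[i]=(w_N*v_N)[i]+O(\varepsilon).
$$
This also holds for $i\notin K+\Lambda$, where both sides are $O(\varepsilon)$.

Moreover, (3.3) and (3.5) give $w_N\le g_N/\eta+O(\varepsilon)$. The last estimate therefore survives if we replace $w_N$ by $\min\{w_N,g_N/\eta\}$. Letting $\varepsilon$ tend to zero sufficiently slowly, we obtain sequences with
$$
0\le w_N\le g_N/\eta,\qquad\|g_N-w_N*v_N\|_\infty\to0 .
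$$

*Step 5: Passage to the limit.* Along a subsequence, $w_N\to w$ in $\|\cdot\|_1$ and $v_N\to v$ pointwise. Then $\|g-w*v_N\|_\infty\to0$ and $g=w*v$. Choose $i$ with $w[i]>0$. Since $w[i]v_N[j]\le g[i+j]+o(1)$ uniformly in $j$, the sets $K$ in (3.4) remain in a bounded interval for each fixed $\varepsilon$. Thus $v_N\to v$ in $\|\cdot\|_1$. ∎

For $0<\varepsilon<1$, we call an entry $v[j]$ of a non-negative sequence $v\neq0$ *$\varepsilon$-dominant* if $\sum_{i\ne j}v[i]\le\varepsilon v[j]$. There is at most one such entry.

**Corollary 3.4.** *For every $\varepsilon\in(0,1)$, there is an integer $\ell_0\geq2$ with the following property. Let $W$ be a window with centre $m$ and width $\sigma\ge\ell_0$, let $\xi$ be $\ell$-typical for $(m,\sigma)$ for $2\le\ell\le\ell_0$, and let $g\ge0$ be finitely supported with $\|g-\delta\|_1\le1/\ell_0$. Then, in every non-negative factorization $(\xi W)*g=u*v$, exactly one factor has an $\varepsilon$-dominant entry.*

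*Proof.* Otherwise, apply Proposition 3.3 to a sequence of counterexamples with $\ell_0\to\infty$. The identity $\delta=w*v$ forces $v$ to be a point mass. Along a subsequence, one factor therefore has an $\varepsilon$-dominant entry while the other has none, a contradiction. ∎

## 4 Non-negative ambiguities for fast decay

Fast decay produces ambiguities because it allows a linear factor to split off. Put $q[n]:=x[n]/x[n+1]$ for $0\le n<d$. We call $m\in\{0,\dots,d-1\}$ a *cut* of $x$ if
$$
q[n]\le q[m]/4\quad(n<m)\qquad\text{and}\qquad q[n]\ge4q[m]\quad(n>m).
$$
The following lemma is a local form of Hutchinson's argument for real zeros [Hut23].

**Lemma 4.1.** *If $m$ is a cut, then $X(z)=(z+t)Q(z)$ for some $t\in[q[m]/2,2q[m]]$ and a polynomial $Q$ with non-negative coefficients.*

*Proof.* For $t$ in this interval, put $b_n:=x[n]t^n$. Then $b_{n+1}\ge2b_n$ for $n<m$ and $b_{n+1}\le b_n/2$ for $n>m$. In
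$$
(-1)^mX(-t)=(b_m-b_{m-1}+\cdots)-(b_{m+1}-b_{m+2}+\cdots),
$$
the brackets thus lie in $[b_m/2,b_m]$ and $[b_{m+1}/2,b_{m+1}]$ respectively. Their difference is non-negative for $t=q[m]/2$ and non-positive for $t=2q[m]$, so it vanishes for some $t$.

For this $t$, the coefficients $Q_n$ of the quotient satisfy
$$
t^{n+1}Q_n=b_n-b_{n-1}+\cdots=b_{n+1}-b_{n+2}+\cdots .
$$
The first sum is non-negative for $n\le m$, and the second for $n\ge m$. ∎

Each such $t$ gives a solution $Y_t(z):=(1+tz)Q(z)$. Almost surely, $X$ is coprime to $z^dX(1/z)$, since their resultant is a polynomial in $x$ that does not vanish for $X=2+z^d$. In this case $t\ne1$, so $Y_t\neq X$, and different values of $t$ give different polynomials. For $d\ge2$, we also have $Y_t\ne z^dX(1/z)$, because $Y_t$ and $X$ share the factor $Q$.

Hence one cut implies $\nu(x)\ge2$. The intervals in Lemma 4.1 belonging to different cuts have disjoint interiors. Thus $k$ cuts give at least $k/2$ values of $t$, and $\nu(x)\ge k/4$.

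**Proposition 4.2.** *If $\alpha>1$, then $\limsup\mu_N<1$. If $\alpha\ge2$, then $\mathbb P(\nu(x)\ge cN)\to1$ for some $c>0$.*

*Proof.* For $\alpha>1$, the series $\sum_nf[n+1]/f[n]$ converges. Moreover, $\mathbb P(q[n]<\kappa)\le\kappa f[n+1]/f[n]$ for every $\kappa>0$. For a small fixed $\kappa\le1$, the event that $\xi[1]\ge1/2$ and $q[n]\ge\kappa$ for all $1\le n<d$ therefore has probability at least $1/4$. It is independent of $\xi[0]$. If additionally $\xi[0]\le\kappa f[1]/8$, then $0$ is a cut. Hence $\mu_N\le1-\kappa f[1]/32$ for $N\ge3$.

Now let $\alpha\ge2$. The increments $\Delta_n:=\varphi(n+1)-\varphi(n)$ satisfy $\Delta_{n+1}-\Delta_n\ge\lambda(2^\alpha-2)\ge2\lambda$. Let $\mathcal A$ be the set of sequences $(\zeta_j)_{j\ge0}$ in $(0,1]$ with
$$
\zeta_0\ge1/2,\qquad8\zeta_j\le\mathrm e^{2\lambda j}\zeta_{j-1}\quad(j\ge1).
$$
We claim that $\mathcal A$ has positive product measure. Choose an integer $J$ with $\mathrm e^{2\lambda J}\ge8$, and put
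$$
l_j:=\tfrac12\,16^{-\min\{j,J\}}\mathrm e^{-\lambda j},\qquad h_0:=1,\qquad h_j:=\min\{1,\mathrm e^{2\lambda j}l_{j-1}/8\}\quad(j\ge1).
$$
Then $l_j<h_j$ and $\prod_j[l_j,h_j]\subset\mathcal A$. Since $h_j=1$ for large $j$ and $\sum_j l_j<\infty$, the claim follows.

Take $\xi$ in (2.3) to be a two-sided uniform sequence. Suppose that $0\le m<d$ and that both $(\xi[m+1+j])_{j\ge0}$ and $(\xi[m-j])_{j\ge0}$ belong to $\mathcal A$. From $q[n]=\mathrm e^{\Delta_n}\xi[n]/\xi[n+1]$, we obtain
$$
q[m+j]\ge8\mathrm e^{\Delta_m}\ge4q[m],\qquad q[m-j]\le\mathrm e^{\Delta_m}/8\le q[m]/4
$$
for all $j\ge1$ for which the left-hand sides are defined. So $m$ is a cut. By Birkhoff's ergodic theorem, such indices almost surely have density $\mathbb P(\mathcal A)^2>0$, which proves the second assertion. ∎

## 5 Uniqueness for at most exponential decay

In this section, let $0<\alpha\le1$. We put $\rho:=\lim f[n+1]/f[n]$, so that $\rho=\mathrm e^{-\lambda}$ for $\alpha=1$ and $\rho=1$ for $\alpha<1$.

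We couple the signals of different lengths so that both of their ends converge. Let $\xi$ and $\zeta$ be independent uniform sequences. Put $\xi_N[n]:=\xi[n]$ for $n<N/2$ and $\xi_N[n]:=\zeta[d-n]$ for $n\ge N/2$. Each $\xi_N$ is a uniform sequence and defines a signal $x_N$ by (2.3). These signals converge in $\|\cdot\|_1$ to the infinite signal $x$ with $x[n]=\xi[n]f[n]$ for $n\ge0$. Finally, let $Z(z):=\sum_{n\ge0}\zeta[n]z^n$.

We first show that all solutions approach $x$. The underlying idea is that an isolated peak in the tail acts as a reference impulse. For $\alpha<1$, this is an instance of the single big jump principle for subexponential sequences; compare [CNW73].

**Lemma 5.1.** *Almost surely, the following holds. If $y_N$ is a solution for $x_N$ for infinitely many $N$, then, along a subsequence and after shifts and reflections, $y_N$ is supported in $[0,d]$ and $\|y_N-x\|_1\to0$.*

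*Proof.* By Lemma 3.2 and the Borel–Cantelli lemma, we may assume that, for each $\ell$, the sequence $\xi_N$ is $\ell$-typical for $(0,N)$ when $N$ is large. We may also assume $\xi[0]\zeta[0]>0$.

Shift the largest entry of $y_N$ to the origin. The autocorrelation of $x_N$ at $n$ is at most $\|f\|_1f[|n|]$. Hence (2.1) gives constants $c,C>0$ with
$$
y_N[0]\ge c,\qquad y_N[n]\le Cf[|n|]\quad(n\in\mathbb Z). \tag{5.1}
$$
Along a subsequence, $y_N$ converges in $\|\cdot\|_1$ to some $y$ with $\|y\|_1=\|x\|_1$ and $\|y\|_2=\|x\|_2$. Let $-k_N$ be the first point of the support of $y_N$. By (2.2),
$$
y_N[-k_N]\,y_N[d-k_N]=\xi[0]\,\zeta[0]\,f[d]. \tag{5.2}
$$
We claim that, after a reflection and along a further subsequence, $k_N$ is bounded and $x=w*y$ for some $w\ge0$.

*The case $\alpha=1$.* Take $r=1/\rho$ in (2.4). Then $T_rx_N=\xi_NW_N$, where $W_N$ is the indicator of $[0,d]$, and $T_r\tilde x_N\to T_r\tilde x$ in $\|\cdot\|_1$. We apply Proposition 3.3 to $u_N:=T_ry_N$ and $v_N:=T_r\tilde y_N$, reflecting $y_N$ if the factors have to be exchanged.

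By (5.1), both factors are bounded by $C$, and $v_N[0]\ge c$. Since shifts of $v_N/\|v_N\|_1$ converge in $\|\cdot\|_1$, the norms $\|v_N\|_1$ are bounded, and then so are the shifts. Along a subsequence, $v_N$ itself therefore converges in $\|\cdot\|_1$, necessarily to $T_r\tilde y$.

By the proposition, $T_r\tilde x$ is the convolution of $T_r\tilde y$ with a non-negative sequence. Applying $T_{1/r}$ and reflecting gives $x=w*y$ with $w\geq0$. Furthermore, (5.2) reads $v_N[k_N]\,u_N[d-k_N]=\xi[0]\zeta[0]$. Thus $v_N[k_N]$ stays away from zero, and $k_N$ is bounded.

*The case $\alpha<1$.* Reflect $y_N$ so that $k_N\le d/2$. For $k\le d/2$, concavity gives $d^\alpha-(d-k)^\alpha\le\alpha k^\alpha$. Hence (5.1) and (5.2) imply
$$
\xi[0]\zeta[0]\le C^2\exp\bigl(-\lambda(1-\alpha)k_N^\alpha\bigr),
$$
and $k_N$ is bounded.

By typicality with $M=N$ and a diagonal argument, there are $n_N\in[N/4,N/2]$ with $\xi_N[n_N]\ge1/2$ and $\xi_N[n_N+i]\to0$ for each $i\ne0$. Along a subsequence, $\xi_N[n_N]\to\theta\ge1/2$, and $y_N[n_N+i]/f[n_N]$ converges to some $u[i]\geq0$ for every $i$. Now divide the autocorrelation identity
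$$
\sum_{j\ge0}x_N[j]\,x_N[n_N+i+j]=\sum_{j\ge-k_N}y_N[j]\,y_N[n_N+i+j]
$$
by $f[n_N]$. For fixed $i$, the second factors are then bounded uniformly in $j$ and $N$, while the first factors converge in $\|\cdot\|_1$. In the limit, $\theta x[-i]=\sum_jy[j]u[i+j]$. This proves the claim with $w=\tilde u/\theta$.

In both cases, $\|x\|_1=\|y\|_1$ gives $\|w\|_1=1$. So $x$ is a convex combination of distinct shifts of $y$, each of which has the same Euclidean norm as $x$. By strict convexity, $x$ is a shift of $y$.

We may take $k_N=k$ constant. Then $y$ vanishes to the left of $-k$, and (5.1) and (5.2) show that $y[-k]>0$. Shifting all $y_N$ by $k$ completes the proof. ∎

To pass from convergence to equality, we exclude some coincidences between zeros.

**Lemma 5.2.** *Almost surely, $X$ has no zero $\gamma$ with one of the following properties:*

1. $|\gamma|=\rho$;
2. $\rho<|\gamma|\le1$ *and* $X(1/\gamma)=0$;
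3. $|\gamma|<\rho$ *and* $Z(\gamma/\rho)=0$.

*In particular, $X$ has no zero on the unit circle.*

*Proof.* For (1), condition on $\xi[n]$ for $n\ge2$. A non-real zero with $|\gamma|=\rho$ determines $(x[0],x[1])$ as a function of $\arg\gamma$. This function is continuously differentiable because $\sum_nnf[n]<\infty$, so its range is a null set in the plane. The zeros $\pm\rho$ add only two lines.

In (2), the point $\gamma$ is a zero of $X(z)-X(1/z)$ in the annulus $\rho<|z|<1/\rho$. This function does not depend on $\xi[0]$ and almost surely has only countably many zeros. For each of them, $X(\gamma)=0$ holds for at most one value of $\xi[0]$.

For (3), condition on everything except $\zeta[0]$. Each of the countably many zeros of $X$ in $|z|<\rho$ excludes at most one value of $\zeta[0]$.

A zero on the unit circle would satisfy (1) or (2), since $X$ has real coefficients. ∎

**Proposition 5.3.** *If $0<\alpha\le1$, then $\mu_N\to1$.*

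*Proof.* It suffices to show that, almost surely, $\nu(x_N)=1$ for all large $N$. Otherwise, Lemma 5.1 provides solutions $y_N\ne x_N$ supported in $[0,d]$ such that, along a subsequence, both $X_N$ and $Y_N$ converge to $X$ uniformly on the closed unit disc.

By Lemma 5.2 and Rouché's theorem, $X_N$ and $Y_N$ have equally many zeros in the open disc for large $N$. In Theorem 2.1, as many zeros are therefore reflected into the disc as out of it. Since $y_N\ne x_N$, there is $\gamma_N$ with
$$
0<|\gamma_N|<1,\qquad Y_N(\gamma_N)=0,\qquad X_N(1/\gamma_N)=0 .
$$
Along a subsequence, $\gamma_N$ converges to a zero $\gamma$ of $X$, and $|\gamma|\ne\rho$ by Lemma 5.2.

If $|\gamma|>\rho$, then $X(1/\gamma)=0$, because $X_N\to X$ locally uniformly in $|z|<1/\rho$. If $|\gamma|<\rho$, we use
$$
0=\frac{\gamma_N^d\,X_N(1/\gamma_N)}{f[d]}=\sum_{j=0}^d\xi_N[d-j]\,\frac{f[d-j]}{f[d]}\,\gamma_N^j .
$$
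The quotient $f[d-j]/f[d]$ tends to $\rho^{-j}$ and is at most $\exp(\lambda jd^{\alpha-1})$. Dominated convergence thus gives $Z(\gamma/\rho)=0$. Both conclusions contradict Lemma 5.2. ∎

## 6 Uniqueness and ambiguity in dependence on the decay

It remains to study $1<\alpha<2$. Here $T_rx$ is concentrated on a window that moves through the support as $r$ grows, and we follow the factorization (2.4) along this motion.

Besides $\varphi$, we use a modified exponent that is steep already at the origin. For an integer $s\ge4$, let
$$
\varphi_s(t):=\begin{cases}\lambda\bigl((2-\alpha)s^{\alpha-1}t+(\alpha-1)s^{\alpha-2}t^2\bigr),&0\le t\le s,\\ \lambda t^\alpha,&t\ge s.\end{cases}
$$
This function is convex and continuously differentiable, with $\varphi_s''(t)\le2\lambda\max\{t,s\}^{\alpha-2}$ for $t\ne s$. The weighted inequality of arithmetic and geometric means gives $\varphi_s\ge\varphi$.

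**Lemma 6.1.** *Let $1<\alpha<2$ and $0<\eta\le1/4$. For every sufficiently large $s$ and every $d\ge s$, a uniform sequence $\xi$ has the following property with probability at least $1-3\eta$.*

*Let $(\psi,t_0)$ be either $(\varphi,s)$ or $(\varphi_s,0)$. Put $r_0:=\exp\psi'(t_0)$ and $x[n]:=\xi[n]\exp(-\psi(n))$ for $0\le n\le d$. Then $x[0]\ge\eta$, and every solution for $x$ is, up to shift and reflection, a signal $y$ supported in $[0,d]$ with*
$$
\sum_{j\ge1}y[j]\,r_0^{-j}\le\frac\eta8\,y[0]. \tag{6.1}
$$

*Proof.* For $t\in[t_0,d]$, put $r:=\exp\psi'(t)$. Let $W_t$ be the window on $\{0,\dots,d\}$ proportional to $r^n\exp(-\psi(n))$. It has a centre $m\in\{\lfloor t\rfloor,\lceil t\rceil\}$.

Put $h:=\max\{t,s\}^{1-\alpha/2}$, so that $1\le h\le\max\{t,s\}/2\le d/2$. Within distance $h$ of $t$, we have $\psi''\le4\lambda h^{-2}$. Taylor's formula gives $W_t[n]\ge\mathrm e^{-2\lambda}$ for all $n\in[0,d]$ with $|n-t|\le h$, and there are at least $h/2$ such integers. The width of $W_t$ is therefore at least
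$$
\sigma_m:=\tfrac14\,\mathrm e^{-2\lambda}\max\{m,s\}^{1-\alpha/2}.
$$

Let $\ell_0$ belong to $\varepsilon:=\eta/8$ in Corollary 3.4. Since $\alpha<2$, the sum $\sum_{m\ge0}\exp(-c_\ell\sigma_m/8)$ tends to zero as $s\to\infty$. For large $s$, Lemma 3.2 thus shows that, with probability at least $1-\eta$, the sequence $\xi$ is $\ell$-typical for $(m,\sigma_m)$ for all $m\ge0$ and $2\le\ell\le\ell_0$. With probability at least $1-3\eta$, we also have $\xi[0],\xi[d]\ge\eta$. We work on this event.

For large $s$, all $\sigma_m$ exceed $\ell_0$. Since $r\geq r_0$ and $r_0\to\infty$ as $s\to\infty$, the filters $g_t:=T_r\tilde x/x[0]$ also satisfy
$$
\|g_t-\delta\|_1\le\frac1{\eta(r_0-1)}\le\frac1{\ell_0}.
$$

Let $y$ be a solution, and put $u_t:=T_ry$ and $v_t:=T_r\tilde y$. By (2.4), the convolution $u_t*v_t$ is a positive multiple of $p_t:=(\xi W_t)*g_t$. Corollary 3.4 shows that, for each $t$, exactly one entry of exactly one factor is $\varepsilon$-dominant.

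For each factor and each position, the set of parameters $t$ at which this entry is $\varepsilon$-dominant is closed. Finitely many of these disjoint sets cover the interval $[t_0,d]$, so one of them is the whole interval. After a shift and possibly a reflection of $y$, the entry $v_t[0]$ is hence $\varepsilon$-dominant for all $t$.

Let $-k\le0$ be the first point of the support of $y$, and take $t=d$. If $k\ge1$, then
$$
(u_d*v_d)[d]=u_d[d-k]\,v_d[k]\le\varepsilon\,u_d[d-k]\,v_d[0]\le\varepsilon\,(u_d*v_d)[d-k].
$$
This gives $p_d[d]\le\varepsilon\|p_d\|_\infty\le2\varepsilon<\eta$. However, $W_d[d]=1$ implies $p_d[d]=\xi[d]\ge\eta$. Thus $k=0$, and the dominance of $v_{t_0}[0]$ is precisely (6.1). ∎

**Proposition 6.2.** *If $1<\alpha<2$, then $\nu(x)$ is bounded in probability uniformly in $N$, and $\liminf\mu_N>0$.*

*Proof.* First apply Lemma 6.1 with $(\psi,t_0)=(\varphi,s)$. By (6.1), the polynomial $Y$ has no zero in $|z|\le1/r_0$. In Theorem 2.1, only zeros of $X$ with modulus less than $r_0$ can therefore be reflected. If $k$ is their number, Jensen's formula gives
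$$
\nu(x)\le2^k\le\frac{X(2r_0)}{x[0]}\le\frac1\eta\sum_{n\ge0}f[n](2r_0)^n<\infty .
$$
This bound is independent of $N>s$ and holds with probability at least $1-3\eta$. For $N\le s$, we always have $\nu(x)\le2^s$. Since $\eta$ can be arbitrarily small, the first assertion follows.

Now apply the lemma with $\eta=1/4$ and $(\psi,t_0)=(\varphi_s,0)$. By convexity, $x[n]\le r_0^{-n}$. For large $s$, we thus have $\|x\|_1\le1.1\,x[0]$ on the event of the lemma. Let $y$ be a solution normalized as there, and let $y[j]$ be its largest entry. By (2.1),
$$
y[j]\ge x[0]/1.1>\|y\|_1/2 .
$$
Suppose that $j\ge1$. From (6.1) and $y[0]y[j]\le a[j]\le\|x\|_1r_0^{-j}$, we obtain
$$
\frac{x[0]^2}{1.21}\le y[j]^2\le\frac{r_0^j}{32}\,y[0]\,y[j]\le\frac{1.1}{32}\,x[0],
$$
which contradicts $x[0]\ge1/4$.

Hence $j=0$. For both $x$ and $y$, the first entry exceeds the sum of all others, so neither $X$ nor $Y$ vanishes on the closed unit disc. No zero has been reflected, and $y=x$.

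We have shown that $\nu=1$ on at least a quarter of the box with envelope $\exp(-\varphi_s)$. This box is contained in $B_N$, and the two envelopes agree from $s$ on. For all $N>s$, it follows that
$$
\mu_N\ge\frac14\prod_{n=0}^{s-1}\exp\bigl(\varphi(n)-\varphi_s(n)\bigr)>0 .
$$
The right-hand side does not depend on $N$. ∎

Propositions 4.2, 5.3, and 6.2 together give our main result.

**Theorem 6.3.** *Let $\lambda,\alpha>0$, and let $x$ be uniformly distributed among the signals supported in $\{0,\dots,N-1\}$ with $0\le x[n]\le\exp(-\lambda n^\alpha)$. Let $\nu(x)$ be the number of non-negative signals with the Fourier intensity of $x$, counted up to shifts and reflection, and let $\mu_N=\mathbb P(\nu(x)=1)$. Then the following holds as $N\to\infty$.*

1. *If $0<\alpha\le1$, then $\mu_N\to1$.*
2. *If $1<\alpha<2$, then $0<\liminf\mu_N\le\limsup\mu_N<1$, and $\nu(x)$ is bounded in probability.*
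3. *If $\alpha\ge2$, then $\mu_N\to0$. More precisely, there is $c>0$ with $\mathbb P(\nu(x)\ge cN)\to1$.*

**Remark 6.4.** The case $\alpha=1$ can be read as a statement about a single mask. Fix any $r>0$ with $r\ne1$. For all but a vanishing fraction of the signals $x\in[0,1]^N$, the masked signal $T_rx$ is determined up to shift and reflection by its Fourier intensity and non-negativity. The case $r>1$ reduces to $r<1$ by reflection and scaling.

This uniqueness is not a consequence of the minimum phase property. With probability bounded away from zero, the entry $x[1]$ in (2.3) exceeds the sum of all other entries. For $N\ge3$, the polynomial $X$ then has zeros on both sides of the unit circle.

**Remark 6.5.** Theorem 6.3 concerns exact data. The uniqueness proofs use the autocorrelation at lags where it is very small, and we make no claim about stability under noise. Our arguments give no rate of convergence in the first case and do not decide whether $\mu_N$ converges in the second.
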